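# A Short Proof of the Corrected Exponential Tracking Bound for Projector-based Control of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evangelisti, Della Santina and Hirche bound the tracking error of a projector-based controller for learned Lagrangian systems by a time-variant radius plus an exponentially decaying term. Their argument passes through a contraction metric and a state-dependent matrix inequality. This article derives the bound from one scalar energy identity and the spectral theorem. As in the original proof, the model error must obey a uniform high-probability bound, and the solution must stay in a region where the rate is large enough relative to that bound. The theorem is proved in corrected form: a factor 2 is restored in the rate equation, the radius is evaluated at the worst inertia eigenvalue, and the probability is a lower bound. Two examples show that the first two corrections are necessary under the assumptions of the proof. The argument also admits more general parameters and yields an explicit rate at least as large as the corrected one.

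**Index Terms.** Stability of nonlinear systems, Lyapunov methods, robotics, Gaussian processes.

## I. Introduction

A learned model is useful for safe control when a bound on its error can be converted into a bound on the tracking error. Lagrangian-Gaussian Processes (L-GPs) [2], [3] suit this task, because their posterior mean is itself a mechanical system and their covariance quantifies the remaining error.

The classical tool for this conversion is the mechanical energy augmented by a position-momentum cross term, as used by Koditschek [4] and by Wen and Bayard [5]. A differential inequality for such a function gives exponential convergence to a ball [6]. Beckers, Kulić and Hirche [7] apply the method to a Gaussian process version of the PD+ controller [8], and Friedl et al. [9] apply it to learned reduced-order models. These two analyses take the cross term sufficiently small and obtain constant rates and radii.

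Evangelisti, Della Santina and Hirche [1] use projectors to retain those components of gravity and friction that help tracking. Their Theorem 1 gives a rate and a radius that vary along the solution. Its proof factors the potential and its gradient through state-dependent matrices and sets up a matrix inequality for a contraction metric. It then uses Schur complements, Weyl's inequalities, a block determinant theorem, two auxiliary results on the metric, a parameter optimization and a time-variant extension of [6]. We know of no other approach to this theorem.

### A. Contribution

We show that this machinery can be omitted. The derivative of the energy $V$ is given by an exact scalar identity involving a dissipation $W$. The implicit rate $\alpha$ is the smallest eigenvalue of a symmetric pencil, and evaluating that pencil at the current error gives $W\ge2\alpha V$. One integration then proves the bound, under the model error bound and in the region used in [1].

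The function $V$, the weights $\vartheta,\varphi$ and the matrices defining the rate come from [1]. Differentiating $V$ is a classical computation [4], [5], [7], and the variable $s$ below is that of Slotine and Li [10]. Our contribution is the short route from these ingredients to the theorem, together with the corrections.

We do not prove the formulas of [1] exactly as printed, because two of them fail under the assumptions that its proof uses. Section IV-C lists the differences. All comparisons refer to the arXiv text of June 2024. The formulas of the revised manuscript in the mediaTUM repository (document 1849794) have not been compared.

Sections II and III fix the system and the error model. Section IV contains the theorem and its proof, Section V gives the two counterexamples, and Section VI concludes.

### B. Notation

For a symmetric matrix, $\underline\lambda$ and $\bar\lambda$ are the smallest and largest eigenvalues, $\operatorname{spec}$ is the spectrum, and $\succeq$ is the semidefinite order. Norms are Euclidean and $a_+=\max(a,0)$. The hats that [1] places on learned quantities are dropped.

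## II. Problem Formulation

### A. Dynamical System

Let $q\in\mathbb R^N$ and $z=(q,\dot q,\ddot q)$. We write the fully actuated plant with input $\tau$ as the learned model plus its error $\tilde\tau$:

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+D(\dot q)\dot q+\tilde\tau(z)=\tau. \tag{1}$$

**Assumption 1.** The inertia $M$ is symmetric and continuously differentiable, with $0\prec\underline mI\preceq M\preceq\bar mI$ and $\dot M=C+C^\top$. The matrices $C$ and $D$ are continuous. Moreover, $g=\nabla G$ for a continuously differentiable potential $G\ge0$ with $G(0)=0$.

This is the physical consistency of the learned model on which [1] relies.

### B. Problem Statement

**Objective 1.** For a twice continuously differentiable reference $q_d$, put $e=q-q_d$. Bound the error state $x=(e,\dot e)$ under the controller of [1] by a radius plus an exponentially decaying term.

Throughout, a solution has locally absolutely continuous $x$ and satisfies (1) almost everywhere.

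## III. GP Regression for Lagrangian Systems

The regression enters the analysis only through the following bound.

**Assumption 2.** There are $\delta\in(0,1)$, a set $\mathcal Z\subseteq\mathbb R^{3N}$ and a function $\psi$ such that

$$\Pr\{\|\tilde\tau(z)\|\le\psi(z)\ \text{ for all }z\in\mathcal Z\}\ge1-\delta. \tag{2}$$

In [1], such a bound is imported from [3], with $\psi$ expressed through the posterior covariance $\Sigma_\tau$. Our proof works for every $\psi$. For completeness, Appendix B derives a bound of the form used in [1].

## IV. Control Analysis

### A. Structure-Preserving Control

Let $h(a)=(1+\operatorname{sign}a)/2$ and $P_v=vv^\top/\|v\|^2$, with $P_0=0$. Write $g_q=g(q)$ and $d_{\dot q}=D(\dot q)\dot q$. The forces that the controller leaves uncompensated are

$$p=h(e^\top g_q)P_e\,g_q+h(\dot e^\top d_{\dot q})P_{\dot e}\,d_{\dot q}.$$

With $B=D(\dot e)+K_D$, the control law [1, (12), (15)] is

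$$\tau=M\ddot q_d+C\dot q_d+g_q+d_{\dot q}-p-g(e)-K_Pe-B\dot e.$$

Inserting it into (1) gives the closed loop

$$M\ddot e+C\dot e+g(e)+K_Pe+B\dot e+p=-\tilde\tau. \tag{3}$$

**Assumption 3.** The matrices $K_P$ and $B$ are symmetric and measurable in time, with $K_P\succeq kI$ and $B\succeq dI$ for constants $k,d>0$.

These constants are $\underline k_P$ and $\underline d$ in [1]. The gains may depend on $\Sigma_\tau$ in any way that respects Assumption 3.

### B. Exponential Stability Analysis

We first define the quantities in the statement. Fix constants $\varepsilon,\vartheta,\varphi,\kappa,\Delta,\underline\alpha>0$, and put

$$s=\dot e+\varepsilon e,\qquad b=k+\varepsilon d-\kappa,\qquad c=\frac\varepsilon\vartheta+\frac1\varphi.$$

Define the symmetric matrices $Q$, $U$ and $R$ by

$$Q=\begin{bmatrix}\kappa I&\varepsilon M\\ \varepsilon M&M\end{bmatrix},\qquad
U=\begin{bmatrix}\varepsilon(k-\frac\vartheta2)I&\frac b2I\\ \frac b2I&(d-\frac\varphi2)I-\varepsilon M\end{bmatrix},$$

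$$R=\begin{bmatrix}\varepsilon\tilde K&\frac12(\tilde K+\varepsilon\tilde B-\varepsilon C^\top)\\ \frac12(\tilde K+\varepsilon\tilde B-\varepsilon C)&\tilde B\end{bmatrix},$$

where $\tilde K=K_P-kI$ and $\tilde B=B-dI$. The matrix $\Upsilon(\alpha)$ of [1] is $U-\alpha Q$, so the eigenvalue function of [1] is

$$\lambda(\alpha,t)=\underline\lambda(U-\alpha Q)+\underline\lambda(R).$$

In an orthonormal eigenbasis of $M$, both $Q$ and $U$ split into $2\times2$ blocks $Q_m$ and $U_m$, obtained by replacing $M$ with an eigenvalue $m$. The smaller eigenvalue of $Q_m$ is

$$\ell(m)=\frac{\kappa+m}2-\sqrt{\Big(\frac{\kappa-m}2\Big)^2+\varepsilon^2m^2}.$$

Finally, set

$$V=\tfrac12x^\top Qx+G(e),\qquad V_*=\tfrac14c\Delta^2,\qquad \Pi=\varepsilon e^\top g(e)+s^\top p.$$

In the notation of [1], $s^\top p=\varepsilon(\nu_e+\omega_{\dot e})+\nu_{\dot e}+\omega_e$.

**Theorem 1 (corrected form of [1, Theorem 1]).** Let Assumptions 1–3 hold and let $\kappa>\varepsilon^2\bar m$. Then $\mu_0=\min_{[\underline m,\bar m]}\ell$ is positive, and for $x\ne0$ the equation

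$$2\alpha\,G(e)=\lambda(\alpha,t)\|x\|^2+\Pi \tag{4}$$

has exactly one real solution $\alpha(t)$. Put

$$\mu(t)=\min_{m\in\operatorname{spec}M(q(t))}\ell(m)+\frac{2G(e)}{\|x\|^2},\qquad
\varrho(t)=\Delta\sqrt{\frac{\varepsilon/\vartheta+1/\varphi}{2\mu(t)}}. \tag{5}$$

With probability at least $1-\delta$, every solution of (3) that stays on $[t_0,T)$, $T\le\infty$, in the region

$$z\in\mathcal Z,\qquad\alpha(t)\ge\underline\alpha,\qquad\psi(z)\le\Delta\sqrt{\alpha(t)} \tag{6}$$

satisfies

$$\|x(t)\|\le\varrho(t)+c_0\exp\Big(-\int_{t_0}^t\alpha\Big)\qquad\text{for all }t\in[t_0,T), \tag{7}$$

where $c_0^2=2(V(t_0)-V_*)_+/\mu_0$.

The hypotheses $G\ge0$ and $\kappa>\varepsilon^2\bar m$ can be dropped for any solution along which $\mu(t)$ has a positive lower bound, which then serves as $\mu_0$.

**Remark 1.** Condition (6) is needed only at almost every time with $x\ne0$. When $x=0$, we set $\alpha=\underline\alpha$ and $\mu=\mu_0$.

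The proof rests on the following identity.

**Lemma 1.** Let Assumptions 1 and 3 hold, and put $W=x^\top(U+R)x+\Pi$. Almost everywhere along a solution of (3),

$$\dot V+W=\frac c2\|\tilde\tau\|^2-\frac{\varepsilon}{2\vartheta}\|\vartheta e+\tilde\tau\|^2-\frac1{2\varphi}\|\varphi\dot e+\tilde\tau\|^2. \tag{8}$$

*Proof.* Abbreviate $f=g(e)+\kappa e+\varepsilon M\dot e+\varepsilon Ce$. The product rule and $\dot M=C+C^\top$ give

$$\dot V=s^\top(M\ddot e+C\dot e)+\dot e^\top f.$$

When $W$ is multiplied out, $k$ and $d$ cancel and leave

$$W=s^\top\big(g(e)+K_Pe+B\dot e+p\big)-\dot e^\top f-\tfrac{\varepsilon\vartheta}2\|e\|^2-\tfrac\varphi2\|\dot e\|^2.$$

By (3), the sum of these two expressions is

$$-(\dot e+\varepsilon e)^\top\tilde\tau-\tfrac{\varepsilon\vartheta}2\|e\|^2-\tfrac\varphi2\|\dot e\|^2.$$

Completing the two squares gives (8). ∎

**Proof of Theorem 1.** For $m\in[\underline m,\bar m]$, the block $Q_m$ has positive trace and determinant $m(\kappa-\varepsilon^2m)>0$. Hence $\mu(t)\ge\mu_0>0$. This is the only use of $G\ge0$ and $\kappa>\varepsilon^2\bar m$.

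For $x\ne0$, put

$$H=Q+\frac{2G(e)}{\|x\|^2}I,\qquad A=U+\Big(\underline\lambda(R)+\frac{\Pi}{\|x\|^2}\Big)I.$$

Then $\underline\lambda(H)=\mu$, $x^\top Hx=2V$ and $x^\top Ax\le W$. Equation (4) says that $A-\alpha H$ is positive semidefinite and singular. Its only solution is therefore

$$\alpha=\underline\lambda\big(H^{-1/2}AH^{-1/2}\big), \tag{9}$$

which is measurable in $t$. Evaluating $H\succeq\mu I$ and $A\succeq\alpha H$ at $x$ gives

$$2V\ge\mu\|x\|^2,\qquad W\ge2\alpha V. \tag{10}$$

Now work on the event in (2). Wherever $V>V_*$ we have $x\ne0$, so (6), (8) and (10) yield, almost everywhere on that set,

$$\dot V\le-2\alpha V+\tfrac c2\Delta^2\alpha=-2\alpha(V-V_*)\le0.$$

In particular, $V$ cannot cross the level $V_*$ upwards. If $V(t)>V_*$, then $V>V_*$ on all of $[t_0,t]$, and we may integrate $\frac{d}{dt}\log(V-V_*)\le-2\alpha$ there. In this case, and trivially if $V(t)\le V_*$, we obtain

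$$\mu(t)\|x(t)\|^2\le2V(t)\le2V_*+\mu_0c_0^2\exp\Big(-2\int_{t_0}^t\alpha\Big).$$

Divide by $\mu(t)\ge\mu_0$, note that $2V_*/\mu=\varrho^2$, and take square roots. This is (7). ∎

The proof did not need particular values of $\kappa$ and $\varphi$, whereas [1] prescribes them. With $m_\Sigma=\underline m+\bar m$ and $d'=d-\underline\alpha m_\Sigma$, the choice [1, (23)] is

$$\kappa=k+\varepsilon d',\qquad
\varphi=2\big[d-\varepsilon(k-\tfrac\vartheta2)+\underline\alpha\kappa\big]-(\varepsilon+\underline\alpha)m_\Sigma. \tag{11}$$

To state its conditions on the parameters, put

$$w=k-\tfrac\vartheta2+m_\Sigma,\qquad r=\frac{d-\varepsilon w}{\varepsilon m_\Sigma},\qquad\alpha_0=\frac{k+\varepsilon d-m_\Sigma/2}{2\varepsilon m_\Sigma}.$$

Up to one exponent discussed below, [1, (24)] reads

$$w,r,d'>0,\qquad\underline\alpha<\alpha_0+\sqrt{\alpha_0^2+r},\qquad
\varepsilon<\frac{d'+\sqrt{d'^2+4\bar mk}}{2\bar m}. \tag{12}$$

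**Corollary 1.** If $\varepsilon,\vartheta,\underline\alpha>0$ satisfy (12), then the values (11) satisfy $\varphi>0$ and $\kappa>\varepsilon^2\bar m$. Under Assumptions 1–3, Theorem 1 therefore applies to them.

*Proof.* See Appendix A. ∎

### C. Interpretations

#### 1) Relation to the printed statement

The region (6) is not an added hypothesis. Its last two conditions describe the region $\mathcal E$ to which the proof in [1] restricts its conclusion, now with the rate (4). The first records where the error bound is valid. The condition $\alpha\ge\underline\alpha$ does not follow from (12). Indeed, (12) permits $\vartheta=2k$, and if $G$, $\Pi$ and $R$ vanish, the upper left block of $U-\alpha Q\succeq0$ then forces $\alpha\le0$.

There are four differences from the printed text.

* **Rate.** Equation [1, (20)] has $G$ where (4) has $2G$. The proof in [1] writes $G=\frac12e^\top\mathcal K_Ge$ and then evaluates $\alpha e^\top\mathcal K_Ge$ as $\alpha G$. Section V-A shows that (7) can fail without the factor 2.

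* **Radius.** Equation [1, (22)] evaluates $\ell$ at the smallest eigenvalue of $M$, although $\ell$ is not monotone. It is concave, being a minimum of affine functions, and its derivative vanishes at $m=2\kappa/(1+4\varepsilon^2)$. The printed formula thus agrees with (5) whenever $(1+4\varepsilon^2)\bar m\le2\kappa$. Section V-B shows that otherwise it can make (7) fail.

* **Probability.** Equation [1, (21)] asserts probability exactly $1-\delta$. An error bound such as (2) can give only an inequality, since it remains true when $\delta$ is increased, while the event (7) stays the same.

* **Parameter range.** The bound [1, (24a)] has $\bar m^2$ under the root where (12) has $\bar m$. The version in (12) is equivalent to $\kappa>\varepsilon^2\bar m$, which [1] requires in its Corollary 1 and in its numerical tuning. The printed range still gives $\varphi>0$. The last sentence of Theorem 1 therefore covers that range whenever the radius (5) is real and bounded.

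#### 2) Closed form of the rate

The matrices $A$ and $H$ split into $2\times2$ blocks $A_m$ and $H_m$ in the same basis as $Q$ and $U$. Write $\det(A_m-\alpha H_m)=a_0-2a_1\alpha+a_2\alpha^2$, where $a_2=\det H_m>0$. Then (9) becomes

$$\alpha(t)=\min_{m\in\operatorname{spec}M}\frac{a_1-\sqrt{a_1^2-a_0a_2}}{a_2}.$$

This is the corrected form of the explicit solution announced in [1, Remark 2].

#### 3) A better rate and other projectors

The integration uses only (6) and (10). Hence (7) also holds with the quotient $W/(2V)$ in place of $\alpha$, in both (6) and (7). This rate needs no eigenvalue computation and is at least the rate (4), so its region contains (6).

The form of $p$ was never used. The theorem therefore also covers the regularized projectors $vv^\top/(\epsilon+\|v\|^2)$ in the simulations of [1], with $\Pi$ computed from the corresponding $p$.

## V. Numerical Illustrations

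The two examples below justify the first two corrections and play no part in the proof. They satisfy Assumptions 1–3, the tuning (11)–(12) and the region condition. We do not claim that they arise from a particular trained L-GP or gain adaptation law.

In both, $M$ is constant, $C=D=0$, $k=\vartheta=1$, and $q_d$ is a constant integer vector. The model error is a constant unit vector, so (2) holds surely with $\psi=1$. The rate is a positive constant, and we take $\Delta^2=1/\alpha$, so that

$$\varrho^2=\frac{c}{2\alpha\mu}.$$

The solutions are bounded. For $q_d$ with large entries, the model error can thus be changed away from them into the gradient of a smooth, nonnegative, 1-Lipschitz potential that vanishes near the origin. The true plant then also meets the physical assumptions of [1].

We compute at $\underline\alpha=0$, where

$$\kappa=1+\varepsilon d,\qquad\varphi=2d-\varepsilon(1+m_\Sigma),\qquad U_m=\tfrac\varepsilon2\operatorname{diag}(1,\,1+m_\Sigma-2m).$$

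There, both (12) and its printed version follow from $d>\varepsilon(\frac12+m_\Sigma)$. The solutions do not depend on $\underline\alpha$ and the final inequalities are strict, so the conclusions persist for small $\underline\alpha>0$.

### A. Pendulum

*1) Setup.* Take $N=1$, $M=\underline m=\bar m=\varepsilon=K_P=1$ and $K_D=d=9$. Let $G(q)=11(1-\cos\pi q)$ and $\tilde\tau=-1$. Then $\kappa=10$, $\varphi=15$, $c=16/15$ and $U=I/2$. The matrix $Q$ is positive definite with trace 11. Since $N=1$, the two formulas for $\mu$ coincide.

*2) Results.* As $g$ vanishes at the integers, $e\equiv1$ solves (3). Along this solution, $R=0$, $\Pi=0$, $G(e)=22$ and $\mu>44$. The printed rate equation reads $22\alpha=\frac12-\alpha\bar\lambda(Q)$, so $\alpha>1/66$. Therefore

$$\varrho^2<\frac{16}{15}\cdot\frac{66}{88}=\frac45,$$

while $\|x(t)\|=1$ for all $t$. With the printed rate, (7) fails for every $c_0$.

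### B. Two Unequal Masses

*1) Setup.* Take $N=2$, $G=0$ and $M=\operatorname{diag}(10^3,\,2.5\cdot10^6)$, with inertia bounds given by $\underline m=10^3$ and $m_\Sigma=6\cdot10^6$. Let $\varepsilon=10^{-2}$, $d=99900$ and $\tilde\tau=(0,-1)$. Then $\kappa=10^3$, $\varphi>10^5$ and $c<0.01001$. For $u=(1,50)$ and a bounded signal $\gamma(t)\ge0$, set

$$K_P=I+\varepsilon\gamma uu^\top,\qquad K_D=dI+\gamma uu^\top.$$

The quadratic form of $R$ is $\gamma(u^\top s)^2$, so $\underline\lambda(R)=0$. Also $\Pi=0$, and both versions of the rate equation read $\underline\lambda(U-\alpha Q)=0$.

*2) Results.* Put $a=4.9\cdot10^{-6}$. For either mass, $U_m-aQ_m$ has one diagonal entry equal to $10^{-4}$, the other above $4900$, and off-diagonal entries of modulus below $0.13$. It is thus positive definite, and $\alpha>a$. The printed formula gives $\mu=\ell(10^3)=990$, and hence $\varrho^2<1.04$.

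While $\gamma=0$, the state converges to $x_*$, given by $e=(0,1)$ and $\dot e=0$. Starting at $x_*$, apply a pulse $\gamma=2000/\theta$ of length $\theta$, and rescale its duration to $[0,1]$. As $\theta\to0$, the rescaled equations tend to

$$e'=0,\qquad s'=-2000\,M^{-1}u\,(u^\top s)=-(2,\,0.04)\,(u^\top s).$$

In this limit, $u^\top s$ decays from $\frac12$ at rate 4. The pulse therefore ends with $e=(0,1)$ and $\dot e_1=-\frac14(1-\exp(-4))$, so $\|x\|^2>1.06$.

By continuous dependence, the same inequality holds for some fixed $\theta>0$ and all starting points near $x_*$. Alternating such pulses with sufficiently long pauses gives

$$\limsup_{t\to\infty}\|x(t)\|^2\ge1.06>\varrho^2.$$

With the printed radius, (7) fails for every $c_0$.

## VI. Conclusion

Under a uniform model error bound and within the region (6), the corrected tracking bound of [1] follows from the identity (8), the two inequalities (10) and one integration. The argument needs neither the special tuning (11) nor the form of the projectors, and it allows the implicit rate to be replaced by $W/(2V)$.

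## Appendix: Supplementary Proofs

### A. Proof of Corollary 1

Expanding (11) gives

$$\varphi=\varepsilon m_\Sigma\big[1+2(r+2\alpha_0\underline\alpha-\underline\alpha^2)\big].$$

Since $r>0$, the number $\underline\alpha$ lies strictly between the roots $\alpha_0\pm\sqrt{\alpha_0^2+r}$ of the inner quadratic. Hence $\varphi>0$, without using the last inequality of (12). That inequality places $\varepsilon$ below the positive root of $\bar m\varepsilon^2-d'\varepsilon-k$, which is equivalent to $\varepsilon^2\bar m<\kappa$. ∎

### B. A Gaussian Process Bound Satisfying Assumption 2

This is the standard covering argument, as in [11]. Let $\mathcal Z$ be compact. Suppose that, given the data, $\tilde\tau$ is a centered Gaussian process on $\mathcal Z$ with continuous covariance $\Sigma_\tau(z)\succ0$ and almost surely Lipschitz paths.

Choose $L$ so that the Lipschitz constant exceeds $L$ with probability at most $\delta/2$. Take an $\eta$-net of $\mathcal Z$ with $n$ points, and let $\sigma$ bound the change of $\underline\lambda(\Sigma_\tau)$ over distance $\eta$. Let $\beta^2$ be the $(1-\frac\delta{2n})$-quantile of $\chi^2_N$, multiplied by the largest condition number of $\Sigma_\tau$ on the net.

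At each net point, $\tilde\tau^\top\Sigma_\tau^{-1}\tilde\tau$ has law $\chi^2_N$. Hence $\|\tilde\tau\|^2>\beta^2\underline\lambda(\Sigma_\tau)$ holds there with probability at most $\delta/(2n)$. A union bound and comparison with the nearest net point give (2) with

$$\psi(z)=\beta\sqrt{\underline\lambda(\Sigma_\tau(z))+\sigma}+L\eta.\qquad∎$$
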